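# The Double Search Method of Perceptron Learning Can Jam, and Its Termination in Exact Arithmetic Is Undecidable

Claude

*Autonomous unpublished manuscript*

Abstract — *The constrained steepest descent algorithm of Perantonis and Virvilis obtains each search direction from a strictly convex quadratic program with nonnegativity constraints. It solves this program by the double search method, whose finite termination was left open. We show that, in exact arithmetic, the method need not terminate. On explicit rational programs with 13 variables it runs forever and attains an arbitrarily small fraction of the possible decrease of the objective. In a larger but fixed number of variables, it is undecidable whether the method terminates on a given rational program, and the length of the terminating runs has no computable bound. We also construct a linearly separable training set on which the complete learning algorithm fails to terminate from an open set of initial weights. The programs are ill conditioned and specially structured, and no claim is made about random data.*

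Keywords — Perceptron, quadratic programming, feasible directions, jamming, undecidability.

## 1 INTRODUCTION

A learning algorithm that solves an optimization problem in every epoch is finite only if its inner solver is finite. Perantonis and Virvilis (2000) train the single layer perceptron along the steepest directions that preserve all correct classifications, and prove that finitely many such directions suffice. They compute each direction by their *double search* method, which tries a gradient step and a projection step and keeps the better one. The method reached the exact solution in all of the more than 9000 quadratic programs in their experiments. A proof of finiteness was left as an open problem.

The related methods of Lawson and Hanson (1974) and Wolfe (1976) are finite, because they release a constraint only after reaching the minimum over a face. The known lower bounds for them are exponential (De Loera et al., 2018; Disser & Mosis, 2026), and Disser and Mosis also prove a PSPACE-hardness result for the path of Wolfe's method. A method that releases constraints earlier may *jam*, that is, take infinitely many shrinking steps towards a non-optimal point. The classical example is due to Wolfe (1972). It does not settle the present question, since its objective has unbounded second derivatives and its method uses gradient steps only.

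In this paper we prove the following results for the double search method, run in exact arithmetic from its prescribed starting point.

1. It jams on a family of strictly convex rational quadratic programs with 13 variables (Theorem 1).
2. Its termination is undecidable on rational programs with a fixed number of variables (Theorem 3).
3. The perceptron algorithm that calls it can fail to terminate on a non-degenerate, linearly separable training set (Theorem 4).

The second result rules out any computable description of the programs on which the method is finite.

Three ideas are borrowed. Encoding computations in the trajectory of a learning algorithm appears in Chatziafratis et al. (2019). Driving a symmetric network by a clock with much larger weights is used for Hopfield networks by Šíma and Orponen (2003). The universality of recurrent networks with piecewise linear units goes back to Siegelmann and Sontag (1995). The new ingredient is a stable, shrinking cycle produced by the competition between the two search directions.

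Section 2 recalls the method and section 3 gives the construction. Jamming is proved in section 4 and undecidability in section 5. Section 6 returns to the perceptron, and section 7 concludes.

## 2 TERMINOLOGY AND BACKGROUND

### 2.1 The Quadratic Program

Let $\Delta W$ be the sum of the misclassified patterns, and let the $K$ linearly independent active patterns be the rows of a matrix $D$. The steepest feasible direction is the projection $P$ of $\Delta W$ on the cone $DP\ge0$. In the coordinates $q=DP$, it is found by solving

$$\text{minimize } F(q)=\tfrac12(q-a)^TR(q-a)\quad\text{subject to } q\ge0, \tag{1}$$

where $R=(DD^T)^{-1}$ and $a=D\Delta W$. Writing $g=\nabla F(q)$, we have $P-\Delta W=D^Tg$. Every strictly convex quadratic has the form (1) up to an additive constant.

### 2.2 Double Search

Let $S$ be the support of $q$. Let $q^S$ minimize $F$ among all vectors that vanish outside $S$, with no sign constraints. The method considers two directions.

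- The *gradient direction* $\Delta$ has $\Delta_i=0$ if $q_i=0$ and $g_i>0$, and $\Delta_i=-g_i$ otherwise.
- The *projection direction* is $q^S-q$.

Starting from $q=0$, each step (or *internal epoch*) minimizes $F$ on the feasible part of both rays and moves to the better point. The method stops when no move is possible, which happens exactly at the solution of (1).

The *length* of a step is the multiplier of its direction, and its *gain* is the decrease of $F$. We use two elementary facts.

**(A)** A gradient step of length $t$ gains between $\frac12t|\Delta|^2$ and $t|\Delta|^2$. Moreover, $t\le q_i/g_i$ whenever $q_i>0$ and $g_i>0$.

**(B)** A projection step has length $s\le1$ and gains $(2s-s^2)(F(q)-F(q^S))$. It multiplies $g_i$ by $1-s$ for every $i\in S$.

### 2.3 Brakes

Suppose that two variables $m,b$ enter $F$ only through their sum, apart from one term $\frac12\lambda b^2$ with $\lambda>0$. We call $b$ the *brake* of $m$. Since $g_b=g_m+\lambda b$, the $b$-component of $q^S$ is exactly zero whenever $m,b\in S$. Together with (B), this gives a third fact.

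**(C)** If $m,b>0$, a projection step multiplies both $b$ and $g_b$ by $1-s$. For $s<1$, it therefore preserves $b/g_b$.

Thus a small brake with positive gradient limits gradient steps, but does not obstruct projection steps while $m>0$. We shall arrange that it obstructs them as soon as $m$ reaches zero.

## 3 THE CONSTRUCTION

Throughout, $\varepsilon>0$ is a small rational number, $r_0=\varepsilon^4/2$, and the index $k$ is taken modulo 3.

### 3.1 The Clock

The clock has 13 nonnegative variables: $x_1,x_2,x_3,h$, three *tokens* $p_k$, three *timers* $m_k$ and their brakes $b_k$. Put

$$u=1-\varepsilon(x_1+9x_2+2h),\qquad \rho=8r_0+x_1-x_2 .$$

Each token or timer $v$ has a level $\ell(v)$ and a linear form $f_v$, which involves only $\rho$, $h$ and variables of lower level.

| $v$ | $\ell(v)$ | $f_v$ |
|---|---|---|
| $p_1$ | 1 | $\rho+8h$ |
| $p_0$ | 2 | $-\rho+p_1$ |
| $p_2$ | 3 | $4\rho+56h-3p_1+82p_0$ |
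| $m_0$ | 4 | $\rho+7h$ |
| $m_1$ | 4 | $4\rho+26h-3p_1+p_0-p_2$ |
| $m_2$ | 4 | $-7\rho+42h+4p_1+31p_0$ |

The objective is

$$F=\frac{u^2}{2\varepsilon}+\frac{(\rho-1)^2+(h+1)^2+(x_3/\varepsilon^2-1)^2}{2}+\sum_v\varepsilon^{\ell(v)}\,\bar v\left(\frac{\bar v}2+f_v+\varepsilon\varphi_v\right)+\frac{\varepsilon^4}2\sum_{\text{brakes }b}b^2. \tag{2}$$

Here $\bar v$ is $v$ plus its brake, if it has one, and $\varphi_v=0$ for tokens and timers. With these 13 variables alone, we call (2) the *clock program*.

### 3.2 The Network

The following additional variables are needed only for undecidability. Let $A$ be a rational $n\times n$ matrix with absolute row sums at most 1, and let $\zeta\in[0,1]^n$ be rational.

*Layer* $k$ contains variables $z_{kj\nu}$, with $1\le j\le n$ and $\nu\in\{1,2\}$. Layer 0 also contains an input variable $e$ and a halting variable $w$, which has a brake $b_w$. All layer variables have level 4 and join the sum over $v$ in (2). Assign distinct integers $E_v\ge4$ to them, and set

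$$f_v=h+E_v\,p_{k+1}\qquad(v\text{ in layer }k).$$

The *signal* of layer $k$ is the vector $\xi_k$ with components $\xi_{k,j}=z_{kj1}-z_{kj2}$. Define

$$y_0=A\xi_2,\qquad y_1=A\xi_0+r_0^2\,e\,\zeta,\qquad y_2=A\xi_1,$$

$$\varphi_{z_{kj\nu}}=-\nu\,y_{k,j},\qquad \varphi_e=6r_0-\rho+2p_0,\qquad \varphi_w=-\xi_{2,1}.$$

The result is the *network program*, with $6n+16$ variables. All constants below, including those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $n$ and the fixed choice of the $E_v$. For the clock program, references to layers are to be ignored.

Both programs are strictly convex for small $\varepsilon$. To see this, take as coordinates $u/\sqrt\varepsilon$, $\rho$, $h$, $x_3/\varepsilon^2$, the quantities $\varepsilon^{\ell(v)/2}\bar v$ and the quantities $\varepsilon^2b$. In these coordinates the Hessian is $I+O(\sqrt\varepsilon)$.

### 3.3 Ideal Rounds

We first describe a piecewise linear motion that the method will be shown to follow approximately.

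The *data* of ideal round $k$ are $\rho$, $p_k$, a length $t$, and the values of the positive variables of layer $k$. The token $p_k$ and these layer variables are *free*. The variable $h$ and all other tokens, timers and layer variables are zero. The round has two parts.

1. Set $h=t$ and decrease $\rho$ by $6t$. Declare $h$, $p_{k+1}$, $m_k$ and any chosen subset of layer $k+1$ free.
2. Let a time $s$ run from 0. Increase $\rho$ at rate 1, decrease $h$ at rate 1 while it is free, and move every other free variable $v$ so that $v+f_v$ is constant. When a free variable falls to zero, it is frozen there; we call this an *event*. The round ends when $m_k$ falls to zero.

Let $\beta=-f_{m_k}$ at the start of the round. Part 1 increases $f_{m_k}$ by $c_kt$, where $(c_0,c_1,c_2)=(1,2,84)$. The length for the next round is defined to be

$$t'=\frac{t\beta}{c_kt-\beta}. \tag{3}$$

Table 1 gives nominal data and the values of the forms at those data.

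**Table 1.** Nominal data and initial values of the forms.

| $k$ | $\rho$ | $p_k$ | $t$ | layer $k$ | $f_{p_{k+1}}$ | $f_{m_k}$ | $f_{p_{k+2}}$ | $f_{m_{k+1}}$ | $f_{m_{k+2}}$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | −1 | 7 | 2 | 4 | −1 | −1 | 570 | 3 | 224 |
| 1 | 1 | 2 | 2 | 2 | −2 | −2 | 1 | 1 | 1 |
| 2 | 8 | 30 | 2 | 2 | −8 | −56 | 8 | 8 | 2 |

The velocities in Table 2 follow by substitution, in order of level.

**Table 2.** Velocities in the nominal rounds.

| $k$ | interval of $s$ | $\dot p_k$ | $\dot p_{k+1}$ | $\dot m_k$ | variable reaching zero |
|---|---|---|---|---|---|
| 0 | [0, 7/6] | −6 | 7 | 6 | $p_0$ |
| 0 | [7/6, 2] | 0 | 7 | 6 | $h$ |
| 0 | [2, 14] | 0 | −1 | −1 | $m_0$ |
| 1 | [0, 2] | 7 | 73 | 116 | $h$ |
| 1 | [2, 18] | −1 | −7 | −14 | $p_1$ |
| 1 | [18, 19] | 0 | −4 | −8 | $m_1$ |
| 2 | [0, 1] | −30 | 1 | 18 | $p_2$ |
| 2 | [1, 2] | 0 | 1 | 18 | $h$ |
| 2 | [2, 7/2] | 0 | 1 | −24 | $m_2$ |

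The layers do not affect these velocities. A free variable $v$ of layer $k$ reaches zero at time $4/(7E_v-1)$, $2/(73E_v-1)$ or $2/(E_v-1)$, for $k=0,1,2$ respectively. Within a round these times are distinct and less than 1. A free variable of layer $k+1$ rises to the value $t$ while $h$ falls, and then stays there.

Hence the three rounds carry row 0 of Table 1 to row 1, then to row 2, and then to *one half* of row 0.

## 4 PROOF OF JAMMING

We show that this shrinking cycle is stable, and then that the method follows it closely enough to be trapped by it.

### 4.1 Stability of the Ideal Cycle

**Lemma 1:** There are constants $0<\delta_0\le1/4$ and $c>0$ with the following properties.

(a) Let $r>0$, and let the data of round $k$, divided by $r$, be within $\delta_0$ of row $k$. Then the events occur in the nominal order and are separated from each other and from $s=0$ by at least $cr$. At each event, all other free variables are at least $cr$. The outcome is a smooth function of the data, homogeneous of degree one.

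(b) Start three rounds with $\rho=-1$ and the other data within a sufficiently small $\delta$ of row 0. The final value of $\rho$ is $\rho'=-\frac12+O(\delta)$, and the final data divided by $-\rho'$ are within $O(\delta^2)$ of row 0.

**Proof:** The nominal events occur at distinct times, and the vanishing variable always has strictly negative velocity. Part (a) follows by continuity and scaling.

Conservation of $v+f_v$ for $v=p_{k+1}$ and $v=m_k$ gives the outcomes explicitly:

$$\begin{aligned}
k=0:&\quad \beta=-\rho, &\rho'&=\rho+t, &p_1'&=t;\\
k=1:&\quad \beta=3p_1-4\rho, &\rho'&=(17t-\beta)/4, &p_2'&=15t;\\
k=2:&\quad \beta=7\rho, &\rho'&=\rho-17t/4, &p_0'&=7t/4 .
\end{aligned}$$

Start round 0 with $\rho=-1$ and length $t$. Round 1 then has length $t_1=t/(t-1)$ and $\beta=\beta_1=4-t$. All data after round 1 are smooth functions of $(t_1,\beta_1)$, homogeneous of degree one. The normalized final data therefore depend only on

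$$\frac{\beta_1}{t_1}=1-\frac{(t-2)^2}{t}=1+O(\delta^2).$$

This proves (b). ∎

### 4.2 The Two Search Directions

At $q=0$ the projection direction vanishes, so the first step is a gradient step. No variable decreases along it. We have $g_{x_3}=-\varepsilon^{-2}$, and the corresponding diagonal entry of $R$ is $\varepsilon^{-4}$. All other entries of $g$ and $R$ are $O(1)$, and $x_3$ is uncoupled. The first step therefore has length

$$\frac{\varepsilon^{-4}+O(1)}{\varepsilon^{-8}+O(1)}=2r_0\,(1+O(\varepsilon^4)),$$

and it leaves

$$x_3=\varepsilon^2(1+O(\varepsilon^4)). \tag{4}$$

Projection steps, and gradient steps of length at most $2r_0$, only bring $x_3$ closer to $\varepsilon^2$.

Now let $r\le r_0$. Consider an iterate satisfying (4), with $x_1,x_2>0$ and $u=1+O(\varepsilon)$, at which $\rho$ and all variables other than the $x_i$ are $O(r)$. Differentiating (2) gives

$$\begin{gathered}
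(g_{x_1},g_{x_2},g_h)=(-2,-8,-1)+O(\varepsilon),\qquad g_{x_3}=O(\varepsilon^2),\\
g_v=\varepsilon^{\ell(v)}\big(\bar v+f_v+O(\varepsilon r)\big).
\end{gathered} \tag{5}$$

The last error term is absent for timers, and is $O(\varepsilon r_0)$ for $e$. Thus a gradient step changes $h$ and $\rho$ at rates $1+O(\varepsilon)$ and $-6+O(\varepsilon)$. Also $|\Delta|^2=69+O(\varepsilon)$ and $\Delta^TR\Delta=O(1)$, so the unconstrained line minimum lies at a length bounded below by a positive constant.

To find $q^S$, replace $x_1,x_2$ by the coordinates $u,\rho$. The stationarity equations are $u=0$ and, up to $O(\varepsilon)$ changes in their coefficients,

$$\rho=1,\qquad h=-1\ \ (h\in S),\qquad v+f_v=0\ \ (v\in S),$$

together with $2b_k+f_{m_k}=0$ if $b_k\in S$ and $m_k\notin S$. A brake whose partner is in $S$ has component zero.

This system is triangular, and the displayed equations are those defining the ideal velocities. Hence *the projection direction agrees with the ideal velocities up to $O(\varepsilon)$*. The $x_1$ and $x_2$ components of $q^S$ are $1/(10\varepsilon)+O(1)$, so these two variables increase along both directions.

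Finally, $u^2/(2\varepsilon)\le F(q)-F(q^S)=O(1/\varepsilon)$. By (A) and (B),

$$\text{gradient gain}=\Theta(\text{length}),\qquad \text{projection gain}=\Theta(\text{length}/\varepsilon). \tag{6}$$

We also need the gradient of a layer variable exactly:

$$\varepsilon^{-4}g_{z_{kj\nu}}=z_{kj\nu}+h+E_{z_{kj\nu}}p_{k+1}-\varepsilon\nu y_{k,j}+\varepsilon\Lambda_{kj\nu}, \tag{7}$$

where $\Lambda_{kj\nu}$ is a linear form in the quantities $\bar v$ of layer $k+1$.

### 4.3 Following the Cycle

An iterate is in *position $k$ at scale $r$*, where $0<r\le0.6r_0$, if the following conditions hold.

- Its support consists of $x_1,x_2,x_3,p_k,b_{k-1}$ and some variables of layer $k$. It does not contain $w$, and it contains $e$ only if $r\ge0.4r_0$.
- Equation (4) holds, $u\ge1-\varepsilon$, and $g_{b_{k-1}}>0$.
- With $t=b_{k-1}/g_{b_{k-1}}$, its data divided by $r$ are within $\delta_0$ of row $k$ of Table 1.

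A position is *halting* if $k=2$ and $\xi_{2,1}>0$. The next Lemma shows that the choices made by the method reproduce an ideal round.

**Lemma 2:** Let $\varepsilon$ be sufficiently small. From a non-halting position $k$, the method takes one gradient step of length $t$, followed by one projection step for each event of an ideal round $k$. All these steps have length $\Theta(r)$, and $u$ changes by $O(r)$. The final iterate has a support of the form required for position $k+1$ and has $g_{b_k}>0$. Its data are within $O(\varepsilon r)$ of the ideal outcome.

The same holds from $q=0$, read as round 2 with $r=r_0$, with $p_2$ and layer 2 already zero, and with $t$ the length of the first step. The variable $e$ leaves zero in this initial round and in no other.

**Proof:** *The gradient step is chosen first.* By (5), $b_{k-1}=t\,g_{b_{k-1}}=\Theta(\varepsilon^4r^2)$. Since $m_{k-1}=0$, the projection direction has $b_{k-1}$-component equal, up to $O(\varepsilon)$, to half the last velocity of $m_{k-1}$ in Table 2. This velocity is negative. The projection step therefore has length $O(\varepsilon^4r^2)$, and its gain is $O(r^2)$.

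Along the gradient direction, $b_{k-1}$ reaches zero at length $t=\Theta(r)$. By (4) and (5), any other decreasing variable can reach zero only at a length bounded below by a positive constant. The same is true of the line minimum. So the gradient step has length $t<2r_0$ and gains $\Theta(r)$, and it is chosen.

*The correct variables leave zero.* By (5) and the signs in Table 1, the variables $h,p_{k+1},m_k,b_k$ leave zero, and the other zero variables of the clock do not.

Layer $k-1$ stays at zero, because there $f_v=E_vp_k=\Theta(r)$. By (7), the zero variables $z$ of layer $k$ have gradient exactly zero, so they also stay. The gradients of $w$ and $b_w$ are zero if $k=0$, positive if $k=1$, and equal to $-\varepsilon^5\xi_{2,1}\ge0$ if $k=2$. Since $\rho<5r_0$, we have $g_e\ge\varepsilon^5(r_0-O(r_0^3))>0$.

Some variables $z$ of layer $k+1$ may leave zero; we take these as the subset freed in the ideal round. The step changes every token, timer, brake and layer variable by $O(r^2)$. It therefore reproduces part 1 of the ideal round up to $O(\varepsilon r)$. Afterwards,

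$$b_k=\varepsilon^4t\beta,\qquad g_{b_k}=\varepsilon^4\big(c_kt-\beta+O(\varepsilon r)\big)>0 .$$

Thus $b_k/g_{b_k}$ agrees with (3) up to $O(\varepsilon r)$.

*Projection steps are chosen until $m_k=0$.* We argue by induction over the events. Suppose that the iterate is within $O(\varepsilon r)$ of the ideal motion, at $s=0$ or at an event before the last, and has the corresponding support. By (C), the ratio $b_k/g_{b_k}$ has not changed. A gradient step would therefore gain $O(r)$.

The projection direction is within $O(\varepsilon)$ of the ideal velocity, and $b_k$ does not obstruct it. By Lemma 1(a), it is stopped by the variable of the next ideal event and by no other. Its length is the ideal time interval up to $O(\varepsilon r)$, and hence is $\Theta(r)$. By (6) it gains $\Theta(r/\varepsilon)$, so it is chosen, and the induction continues.

The number of events is bounded, so the total error is $O(\varepsilon r)$. The gradient step changes $u$ by $O(\varepsilon r)$, and each projection step multiplies $u$ by $1-s$.

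*The initial round.* At $q=0$ we have $\rho=8r_0$ and $f_{p_2}=f_{m_1}=32r_0$. The other signs are those of row 2. The gradients of $w$, $b_w$ and all $z$ vanish, while $g_e=-2\varepsilon^5r_0<0$. The length of the first step was computed in section 4.2, and the rest of the argument is unchanged. ∎

Stability now prevents the errors of successive rounds from accumulating.

**Lemma 3:** For sufficiently small $\varepsilon$, the run from $q=0$ passes through positions $0,1,2,0,\dots$ until it meets a halting position, and forever if it meets none. The scale, initially $r_0$, is multiplied by a factor in $[0.4,0.6]$ on each arrival at position 0 and is otherwise unchanged.

**Proof:** On each arrival at position 0, define the scale by $r=-\rho$. The initial round ends with $r=(\frac12+O(\varepsilon))r_0$ and normalized data within $O(\varepsilon)$ of row 0.

By Lemma 1, we can fix $\delta\le\delta_0$ so small that three ideal rounds, started within $\delta$ of row 0, have three properties. They pass within $\delta_0/2$ of rows 1 and 2. They multiply the scale by a factor in $[0.45,0.55]$. They end, after normalization, within $\delta/2$ of row 0.

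By Lemma 2, the true rounds add errors $O(\varepsilon)$ to the normalized data. For small $\varepsilon$ they therefore pass within $\delta_0$ of rows 1 and 2, have a factor in $[0.4,0.6]$, and end within $\delta$ of row 0. The scales decrease geometrically, so the total change of $u$ is $O(r_0)<\varepsilon$. All conditions for a position thus persist by induction. ∎

**Theorem 1:** For every sufficiently small rational $\varepsilon>0$, the double search method in exact arithmetic does not terminate on the clock program, which is rational, strictly convex and has 13 variables. The iterates converge to a point $q^\infty$ with

$$F(0)-F(q^\infty)\le 2\varepsilon\,\Big(F(0)-\min_{q\ge0}F(q)\Big).$$

**Proof:** The clock program has no halting position, so the run is infinite by Lemma 3. The lengths of its steps sum to $O(r_0)$ and the directions are bounded, so the iterates converge.

The first step gains $\frac12+O(\varepsilon^4)$. By (6), all later steps together gain $O(r_0/\varepsilon)$. Hence $F(0)-F(q^\infty)\le1$. On the other hand, the feasible point with $x_1=x_2=1/(10\varepsilon)$ and all other variables zero has value $F(0)-1/(2\varepsilon)$. ∎

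**Corollary 1:** Fix a program of Theorem 1. For every $L$, the method takes more than $L$ steps on all programs $(R,a)$ in some neighbourhood of it. Hence no bound on the number of steps in terms of the dimension and an upper bound on the condition number holds, even for almost all programs.

**Proof:** All decisions in the run are strict. At gradient steps every zero variable has nonzero gradient, every step after the first is stopped by exactly one variable, and the two gains always differ. For a fixed support, the two candidate points depend continuously on $R$, $a$ and $q$ near the run. Any finite initial part of the run therefore persists under small perturbations. ∎

## 5 UNDECIDABILITY OF TERMINATION

Consider the recurrent network of rectified linear units

$$\zeta^{(0)}=\zeta,\qquad \zeta^{(i+1)}=\big(A\zeta^{(i)}\big)^+, \tag{8}$$

where the positive part is taken componentwise. We show that each round performs one step of (8), and that the first unit can stop the clock.

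### 5.1 Exact Simulation

The clock follows its ideal motion only approximately. However, its errors affect the two variables of a pair equally, so the signals are exact up to a positive factor. Number the positions of the run so that the first position 1 has number $i=0$.

**Lemma 4:** At position number $i\ge0$, where $k\equiv i+1$, we have $\xi_k=\kappa_i\zeta^{(i)}$ with $0<\kappa_i\le\varepsilon^ir_0^3$. In particular $\xi_k=O(r^3)$, where $r$ is the current scale.

**Proof:** Consider a round starting from a non-halting position $k$. Write $y=y_{k+1}$ for the value at its start, $z_{j\nu}=z_{k+1,j,\nu}$, and $\theta=\varepsilon^4t$. By (7), $g_{z_{j\nu}}=-\varepsilon^5\nu y_j$. If $y_j\le0$, both variables of pair $j$ remain zero throughout the round. If $y_j>0$, the gradient step sets $z_{j\nu}=\theta\varepsilon\nu y_j$.

The same step multiplies the vector $y$ by a scalar $\lambda=1-\Theta(\theta)$. Indeed, (7) gives $g_z=\varepsilon^4z$ for all $z$ in layer $k$, so $\lambda=1-\theta$ when $e=0$. The only position with $e>0$ is the first position 0. There $\xi_0=0$ and $y=r_0^2e\zeta$, with $e=(2+O(\varepsilon))r_0$, and (5) gives $g_e=\varepsilon^4e(1+O(\varepsilon))$.

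Let $h_*$ be the value of $h$ after the gradient step. Since $p_{k+2}$ and layer $k+2$ are still zero, (7) gives, for $y_j>0$,

$$\varepsilon^{-4}g_{z_{j\nu}}=h_*-\varepsilon\nu(\lambda-\theta)y_j .$$

These variables stay positive during the projection steps. By (B), their gradients are all multiplied by the same number $\pi\in(0,1)$. At the end of the round, (7) reads $g_{z_{j\nu}}=\varepsilon^4z_{j\nu}$. Subtracting the equations for $\nu=1$ and $\nu=2$, we obtain

$$\xi_{k+1}=\pi\varepsilon(\lambda-\theta)\,y^+ .$$

The scalar factor lies in $(0,\varepsilon)$, and the first claim follows by induction.

Finally, $\|\zeta^{(i)}\|_\infty\le1$, and Lemma 3 gives $r^3\ge0.4^{\,i+4}r_0^3$. For $\varepsilon\le0.4$ this proves the second claim. ∎

### 5.2 Stopping the Clock

At a halting position a second, much smaller brake leaves zero. It makes gradient steps so short that even the obstructed projection step is preferred.

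**Lemma 5:** For sufficiently small $\varepsilon$, a run that reaches a halting position terminates.

**Proof:** The gradient step is chosen as in Lemma 2, but now it also sets $w=b_w=t\varepsilon^5\xi_{2,1}$. Afterwards $g_{b_w}=\varepsilon^4(t+O(\varepsilon r))>0$. By Lemma 4, $b_w/g_{b_w}=O(r^3)$.

The rest of the round proceeds as in Lemma 2. Indeed, $w$ behaves like any other free variable of layer 0, while $b_w$ does not obstruct projection steps and can only shorten gradient steps. At the end of the round $w>0$, and by (C) the ratio $b_w/g_{b_w}$ is unchanged. The next gradient step would gain $O(r^3)$.

The next projection step is stopped by $b_2=\Theta(\varepsilon^4r^2)$, and by (6) it gains $\Theta(\varepsilon^3r^2)$. Since $r\le\varepsilon^4$, it is chosen. The support $S$ now consists of the $x_i$, $p_0$, $w$, $b_w$ and some variables $z$ of layer 0. Solving the stationarity equations exactly, we find that at $q^S$

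$$u=0,\qquad x_3=\varepsilon^2,\qquad p_0=\rho=\frac1{1-\varepsilon^2},\qquad x_1,x_2>0,$$

and all other variables vanish. In particular, $q^S$ is feasible.

At this point $g_h=1+O(\varepsilon)$. The forms of $p_1,p_2,m_0,m_1,m_2$ equal $\rho,\,86\rho,\,\rho,\,5\rho,\,24\rho$, so these variables and the $b_k$ have positive gradients. So do $e$ and the variables of layer 2. All remaining gradient components are zero.

Hence $q^S$ satisfies the Kuhn–Tucker conditions and solves (1). The next step reaches it, and the method stops. ∎

Lemmas 3, 4 and 5 together give the following result.

**Theorem 2:** For every $n$ there is a rational $\varepsilon>0$ such that, for all $A$ and $\zeta$ as in section 3.2, the double search method in exact arithmetic terminates on the network program if and only if $\zeta^{(i)}_1>0$ for some $i\equiv1\pmod3$.

### 5.3 Counter Machines

A counter machine has finitely many nonnegative integer counters and instructions of three kinds. An *increment* adds 1 to a counter and jumps. A *test* jumps to one instruction if its counter is zero, and otherwise subtracts 1 and jumps to another. The third kind is *halt*. There is a fixed machine for which it is undecidable whether given initial counter values lead to the halt instruction (Minsky, 1967).

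**Theorem 3:** There is a fixed $K$ for which it is undecidable whether the double search method, in exact arithmetic, terminates on a given rational, strictly convex program (1) with $K$ variables. No computable function of the encoding length bounds the number of steps on those programs for which it terminates.

**Proof:** We express the fixed machine in the form (8). Use a unit $C$ for each counter, a unit $I_l$ for each instruction $l$, and two more units $U_l,V_l$ for each test $l$. If test $l$ concerns counter $C$, the updates are

$$U_l\leftarrow(I_l-C)^+,\qquad V_l\leftarrow I_l .$$

Each counter is updated by

$$C\leftarrow\Big(C+\sum_{l\text{ increments }C}I_l-\sum_{l\text{ tests }C}I_l\Big)^+ .$$

The unit $I_{l'}$ receives the sum of the following terms: $I_l$ for each increment $l$ leading to $l'$, $U_l$ for each test whose zero branch leads to $l'$, and $V_l-U_l$ for each test whose other branch leads to $l'$. The unit of the halt instruction also receives its own value, and is numbered 1.

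Start with the given counter values, the unit of the first instruction equal to 1, and all other units zero. The network carries out an increment in one step and a test in two. Unit 1 is therefore always zero if the machine does not halt, and is eventually always 1 if it does.

Dividing $A$ and $\zeta$ by positive numbers only rescales the iterates of (8), so we may normalize them as in section 3.2. By Theorem 2, the method terminates exactly when the machine halts. Here $n$ and $\varepsilon$ are fixed, and the program is computable from the initial counter values.

Finally, each step on a rational program can be computed exactly. A computable bound on terminating runs would therefore decide termination. ∎

## 6 CONSEQUENCES FOR PERCEPTRON LEARNING

We now show that a jamming program can arise during training.

In the notation of Perantonis and Virvilis, a pattern is a vector $d_p$ with last coordinate $\pm1$, the sign giving its class. Fixed offsets $\mu_p>0$ define the slacks $\sigma_p=W^Td_p-\mu_p$. A pattern is misclassified if its slack is negative and active if its slack is zero. Each epoch follows the direction of section 2.1. If this direction meets the hyperplane of a correctly classified pattern before that of any misclassified pattern, the epoch ends on that hyperplane.

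**Theorem 4:** There are 58 linearly independent rational patterns for a perceptron with 57 inputs with the following property. They are linearly separable, and for every choice of positive offsets there is a nonempty open set of initial weights from which constrained steepest descent, using double search in exact arithmetic, does not terminate.

**Proof:** *An extended program.* Let $F$ be a program of Theorem 1 and let $\mathbf 1$ denote a vector of ones. For a large rational $B$, put

$$G(q,q_{14})=F(q)+\tfrac12q_{14}^2+q_{14}\Big(B-\frac{(\mathbf 1-\nabla F(0))^Tq}{B}\Big).$$

For large $B$, this function is strictly convex, and $\partial G/\partial q_{14}>0$ along the bounded run of Theorem 1. The method thus repeats that run on $G$, with $q_{14}=0$ throughout. The minimum of $G$ on the line $q=0$ is at $q_{14}=-B$, where $\nabla G=(\mathbf 1,0)$.

*The patterns.* Let $R'$ be the Hessian of $G$ and $a'$ its unconstrained minimizer. Choose a rational $\kappa$ so large that $\kappa R'^{-1}-\mathbf 1\mathbf 1^T$ is positive definite. By an $LDL^T$ factorization and the four squares theorem, this matrix is the Gram matrix of independent vectors $\omega_1,\dots,\omega_{14}\in\mathbb Q^{56}$. Choose a rational $\omega_0$ with $\omega_0^T\omega_p=a'_p+1$ for $1\le p\le14$, and set

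$$d_0=(\omega_0,1,-1),\qquad d_p=(\omega_p,0,1)\quad(1\le p\le14).$$

Complete these vectors to a basis of $\mathbb Q^{58}$ with further patterns. All slacks can then be prescribed arbitrarily by the choice of $W$. In particular, the training set is separable.

If only $d_0$ is misclassified and exactly $d_1,\dots,d_{14}$ are active, the objective of (1) is $G/\kappa$ up to a constant. Scaling the objective does not change the iterates of the method, so it jams on this program.

Let $P_*$ be the projection of $d_0$ on the orthogonal complement of $d_1,\dots,d_{13}$. It corresponds to the point $(0,-B)$, so section 2.1 gives

$$d_0=P_*-d,\qquad d=\frac{d_1+\dots+d_{13}}{\kappa},\qquad P_*^Td_{14}=-B .$$

*The initial weights.* For a large $L$, take the open set defined by

$$0<\sigma_p<1\ \ (1\le p\le13),\qquad L<\sigma_{14}<2L,\qquad \sigma_0<-L^2,\qquad \sigma_p>L^2\ \ (p>14).$$

Suppose that training terminates from such a point. Then every call of the double search method returns the exact projection.

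While the active set $J$ lies in $\{1,\dots,13\}$, the direction is $P_*+Q_J\ne0$, where $Q_J$ is the projection of $-d$ on the feasible cone. We have $Q_J^Td=-|Q_J|^2$. Moreover, $Q_J=0$ exactly when $d$ is a nonnegative combination of the active patterns. By independence, this means $J=\{1,\dots,13\}$.

Measure time by the sum of the step lengths. Until all thirteen patterns are active, the nonnegative sum $\sigma_1+\dots+\sigma_{13}$ decreases at rate $\kappa|Q_J|^2$, which is bounded below by a positive constant. They therefore all become active within a time bounded independently of $L$. The direction is then $P_*$, which keeps them active and reaches $\sigma_{14}=0$ after a further time $O(L)$.

All speeds are at most $|d_0|$. For large $L$, pattern 14 is therefore not reached earlier, and neither $d_0$ nor any pattern with $p>14$ is reached at all. The next call of the double search method is on $G/\kappa$ and does not terminate, a contradiction. ∎

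## 7 CONCLUSIONS

The finiteness theorem for constrained steepest descent assumes exact search directions, and it cannot be extended to the method proposed for finding them. For exact arithmetic, we have proved that:

- the double search method can jam far from the optimum of a strictly convex rational program with 13 variables;
- its termination on rational programs is undecidable in a fixed dimension, and its terminating runs have no computable bound;
- the complete learning algorithm can fail to terminate on a non-degenerate, linearly separable training set.

The classical safeguard restores finiteness. After each gradient step, take projection steps until the minimum over a face is reached. Each obstructed projection step shrinks the support, and no face minimum can recur because $F$ decreases.

Two questions remain open:

- Our programs are ill conditioned and rely on the exact relation between a brake and its partner, so they do not conflict with the experiments of Perantonis and Virvilis. Corollary 1 gives open sets of arbitrarily long runs, but we do not know whether infinite runs occur on a set of programs of positive measure.
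- We do not know the least dimension in which the method can jam.
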